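# Hidden Symmetries: Worst-Case Limits of Laplacian Canonization on Asymmetric Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Laplacian canonization fixes the signs of eigenvectors by a permutation-equivariant rule. It succeeds on most eigenvectors of molecular benchmarks, and the remaining signs can often be fixed by consulting other eigenvectors. We ask what can be guaranteed on a connected graph with no nontrivial automorphism and no repeated eigenvalue. For every large power of two $n$, we construct such a graph on $n$ nodes, unweighted and cubic, in which only the constant eigenvector is canonizable on its own. We then let each eigenvector consult $k$ others of its choice. Over weighted graphs of these sizes, with loops allowed, the worst-case number of canonizable eigenvectors is $\Theta(1+k/\log(2n/k))$. Over unweighted cubic graphs it is the same up to logarithmic factors. In particular, canonizing even 1% of the eigenvectors of a cubic graph can require $k=\Omega(n/\log n)$. This is nearly optimal: for unweighted graphs of bounded degree under the same assumptions, $k=O(n/\sqrt{\log n})$ suffices to canonize all of them.

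## 1 Introduction

Laplacian eigenvectors are a standard positional encoding for Graph Neural Networks, but an eigensolver returns them with arbitrary signs. Ma, Wang and Wang [1] proposed to remove this ambiguity before training, by a rule that commutes with relabeling the nodes. They showed that an eigenvector admits such a rule exactly when it is not a permutation of its own negative. Their Maximal Axis Projection (MAP) algorithm handles every such vector, and together with its version for repeated eigenvalues it canonizes over 90% of the eigenvectors in three molecular benchmarks.

Automorphisms and repeated eigenvalues are evident causes of failure. One might therefore hope for a guarantee on graphs that have neither. One might also hope to repair the remaining failures cheaply, by fixing the sign of an eigenvector with the help of a few others, which we call its *companions*. This idea appears in an appendix of [1], and later methods process eigenvectors jointly [3, 4]. On an asymmetric graph with simple spectrum, the full eigenbasis determines all signs. Models usually keep far fewer than $n$ eigenvectors, however, and we know of no earlier bound on how many signs $k$ companions can determine.

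We show that in the worst case, $k$ companions determine about $k$ signs. The obstruction comes from *hidden symmetries*: permutations that preserve many eigenvectors up to sign without preserving the graph. The negative results hold for every equivariant rule, whatever its running time. Table 1 compares them with earlier work, which Appendix A discusses further.

**Table 1.** Number of canonizable eigenvectors. The last five rows concern connected asymmetric graphs with simple spectrum. In the worst-case rows, $n$ is a large power of two.

| Source | Graphs | Companions | Canonizable |
|---|---|---|---|
| MAP [1] | molecular benchmarks | none | over 90% (empirical) |
| PRiSM [4] | all | all | $n$ |
| Theorem 3 | cubic, worst case | none | $1$ |
| Theorems 1, 2 | weighted, worst case | $k$ | $\Theta(1+k/\log(2n/k))$ |
| Theorem 1, Corollary 1 | cubic, worst case | $k$ | $\Omega(k/\log n)$ and $O(k\log^2 n)$ |
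| Theorem 5 | unweighted, bounded degree | $O(n/\sqrt{\log n})$ | $n$ |

The contributions are the following.

- We determine, up to a constant factor, the worst-case value of $k$ companions on asymmetric weighted graphs with simple spectrum.
- We construct asymmetric cubic graphs with simple spectrum on which any canonization of single eigenvectors fails on $n-1$ of the $n$ eigenvectors. For fixed $\varepsilon>0$, it can be made to fail on $(1-\varepsilon)n$ of them even with $c_\varepsilon n/\log n$ companions.
- We show that the number of eigenpairs needed to identify an unweighted graph of bounded degree and simple spectrum is, in the worst case, between $\Omega(n/\log n)$ and $O(n/\sqrt{\log n})$, when the eigenpairs may be chosen to suit the graph.

## 2 Visible and Hidden Symmetries of Spectral Embedding

Graphs are connected and undirected, and have no node features. A *weighted* graph has a symmetric nonnegative adjacency matrix $A$, with loops allowed. An *unweighted* graph has no loops or multiple edges, and a *cubic* graph is an unweighted 3-regular graph. Logarithms are to base two.

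**Spectral embedding.** As in [1], let $D$ be the diagonal matrix of row sums of $I+A$, and let
$$L=I-D^{-1/2}(I+A)D^{-1/2}.$$
The graph has *simple spectrum* if the eigenvalues $\lambda_1<\dots<\lambda_n$ of $L$ are distinct. Its unit eigenvectors $u_1,\dots,u_n$ are then unique up to sign, and $u_1$ is proportional to $D^{1/2}\mathbf 1$. For a regular graph they are also the eigenvectors of $A$ and of the unnormalized Laplacian. All our examples are regular.

**Hidden symmetries.** For $S\subseteq[n]$, define the group of permutation matrices
$$\Gamma_S=\{P:\ Pu_j=\pm u_j\text{ for all }j\in S\}.$$
An element of $\Gamma_{[n]}$ commutes with $L$ and fixes $D^{1/2}\mathbf 1$, so it commutes with $A$. Conversely, an automorphism preserves each one-dimensional eigenspace. Thus $\Gamma_{[n]}=\operatorname{Aut}(G)$. The graph is *asymmetric* if this group is trivial. Even then, $\Gamma_S$ may be large for a proper subset $S$.

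## 3 Limits of Laplacian Canonization

We address three questions.

1. When can one eigenvector be canonized using others? (Section 3.1)
2. How many signs are $k$ companions guaranteed to determine? (Section 3.2)
3. Do sparse unweighted graphs allow a much better guarantee? (Section 3.3)

The proofs are in Appendix B.

### 3.1 Definition of Canonization with Companions

**Definition 1.** Let $G$ have simple spectrum. Consider all tuples obtained from $(u_i,(u_j)_{j\in S})$ by changing the signs of the vectors independently and applying one permutation to all of them. We call $u_i$ **canonizable given $S$** if some map on these tuples

- returns its first argument or the negative of it,
- is invariant under all the sign changes, and
- is equivariant under the permutations.

Let $N_k(G)$ be the number of indices $i$ such that $u_i$ is canonizable given some $S$ with $|S|\le k$.

The definition favors the algorithm. Both the companions and the map may depend on $i$, on the eigenvalues, and on the isomorphism class of $G$.

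**Lemma 1.** *The vector $u_i$ is canonizable given $S$ iff no $P\in\Gamma_S$ satisfies $Pu_i=-u_i$.*

For $S=\varnothing$ this is the criterion of [1, Corollary 1], so $N_0(G)$ counts the eigenvectors that MAP canonizes. Since $u_1$ has constant sign, $N_0(G)\ge1$.

### 3.2 Theoretical Properties of Canonization with Companions

Asymmetry does give a guarantee, but it grows with $k$ and not with $n$.

**Theorem 1.** *Let $G$ be an asymmetric weighted graph on $n$ nodes with simple spectrum. For $1\le k\le n$,*
$$N_k(G)\ \ge\ \frac{k}{18\log(2n/k)}.$$
*One set $S$ of size at most $k$ already canonizes this many eigenvectors.*

The bound is tight, including its logarithm.

**Theorem 2.** *Let $n\ge2^{11}$ be a power of two and $1\le k\le n$. There is an asymmetric weighted graph $G$ on $n$ nodes with simple spectrum and*
$$N_k(G)=O\Big(1+\frac{k}{\log(2n/k)}\Big),$$
*where the implied constant is absolute.*

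### 3.3 Twisted Rings: Cubic Graphs with One Canonizable Eigenvector

With arbitrary weights, one can prescribe an eigenbasis and then assign distinct eigenvalues to it. Cubic graphs offer no such freedom. Our main result is that they are nevertheless almost as hard to canonize.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $n\ge2$ be a power of two, and let $r\ge3$ and $k\ge0$ be integers with*
$$C(k+1)\,r\,2^r\log n\le n.\tag{1}$$
*Then there is an asymmetric cubic graph $G$ on $n$ nodes with simple spectrum such that*
$$N_0(G)=1\qquad\text{and}\qquad N_k(G)\le n/2^r.$$

**Corollary 1.** *Among asymmetric cubic graphs with simple spectrum on $n$ nodes, where $n$ is a sufficiently large power of two:*

1. *for each $1\le k\le n$, some graph has $N_k=O(k\log^2n)$;*
2. *for each fixed $\varepsilon>0$, some graph has $N_k\le\varepsilon n$ for all $k\le c_\varepsilon n/\log n$, where $c_\varepsilon>0$ depends only on $\varepsilon$.*

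**Remark.** The value $N_0=1$ is the least possible. So is the degree, because paths and cycles have nontrivial automorphisms. The strengthened algorithm in the appendix of [1] uses the already canonized eigenvectors as companions. On these graphs it has only the constant vector to use, and gains nothing.

#### 3.3.1 Construction

**Preparation step: Columns and cells.** Let $F=\mathbb F_2^r$, with standard basis $e_1,\dots,e_r$. Let $\ell\ge8$ and $K\ge10r$ be powers of two, and put $W=K\ell$. The nodes are
$$(j,b,x)\in\{1,\dots,W\}\times\{0,1\}\times F,$$
so $n=2^{r+1}W$. We call $j$ the *column*, $b$ the *rail*, and $(j,b)$ the *cell* of a node.

The columns form a ring. *Gap* $j$ lies between columns $j$ and $j+1$, modulo $W$. It is a *junction* if $\ell\mid j$ and $j\ne W/2$. Junction $W$ is the *twist*, and the other junctions are *ordinary*. An *end column* is a column next to a junction.

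**Step 1. Join consecutive columns.** Fix $M\in GL(F)$ and $c\in F$.

- If gap $j$ is not a junction, join $(j,b,x)$ to $(j+1,b,x)$.
- If it is an ordinary junction, join $(j,b,x)$ to $(j+1,b,x)$ and $(j+1,b,x+s_{j,b})$.
- At the twist, join $(W,b,x)$ to $(1,0,Mx+c)$ and $(1,1,Mx+c)$.

Along the successive ordinary junctions, $(s_{j,0},s_{j,1})$ runs periodically through the $2r$ pairs
$$(e_i,\ e_{i+1}),\qquad(e_i,\ e_i+e_{i+1}),\qquad i\in\mathbb Z_r.\tag{2}$$

**Step 2. Add the third edges at random.** Call column $j$ *central* if $\ell/4<(j\bmod\ell)\le3\ell/4$. Each central column independently becomes a *rung column* with probability $1/2$. In a rung column, join $(j,0,x)$ to $(j,1,x)$.

In every column that is neither an end column nor a rung column, choose $t_{j,0},t_{j,1}\in F\setminus\{0\}$ uniformly and independently. Join $(j,b,x)$ to $(j,b,x+t_{j,b})$.

The result is a 3-regular graph $G(M,c)$ without loops or multiple edges.

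For $\ell$ a large multiple of $\log n$, Step 2 makes the spectrum simple with positive probability. All but $n/2^r$ eigenvectors then live on short arcs of the ring, and within each cell they are multiples of a character of $F$. A translation of the cells in such an arc only changes the sign of the eigenvector. When $M$ fixes no nonzero vector, no nonzero translation extends consistently around the ring, so the graph is asymmetric. But if the arcs of the chosen eigenvectors miss even one column, the inconsistency can be placed there and none of them detects it.

#### 3.3.2 Consequences for Truncated Spectral Embedding

Definition 1 asks for features attached to the original nodes. A method such as PRiSM [4] also reorders the nodes, and so returns an invariant output even when hidden symmetries exist. Taking $M=I$ gives a limit for these methods too. The graphs in this variant have nontrivial automorphisms.

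**Theorem 4.** *Under the hypotheses of Theorem 3, there are $2^r$ pairwise non-isomorphic cubic graphs on $n$ nodes with the same simple spectrum and the following property. For every $S\subseteq[n]$ with $|S|\le k$, their matrices $(u_j)_{j\in S}$ agree up to a row permutation and column signs.*

With $r=3$, no sign- and permutation-invariant function of $o(n/\log n)$ eigenpairs separates these graphs, whichever common set of eigenvalues it selects. A slightly larger number always suffices.

**Theorem 5.** *Let $G$ be an unweighted graph on $n\ge2$ nodes with simple spectrum and maximum degree at most $\Delta$. There is a set $S$ of size $O_\Delta(n/\sqrt{\log n})$ such that $G$ is the only connected unweighted graph on its node set with the eigenpairs $(\lambda_j,u_j)$, $j\in S$. Consequently $\Gamma_S=\operatorname{Aut}(G)$. If $G$ is asymmetric, every eigenvector is canonizable given $S$.*

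#### 3.3.3 Summary

For asymmetric cubic graphs with simple spectrum, the worst-case number of companions needed to canonize 1% of the eigenvectors is within a factor $O(\sqrt{\log n})$ of the number needed to canonize all of them. The same upper and lower bounds apply to identifying a cubic graph with simple spectrum from its eigenpairs.

## 4 Conclusion

Excluding automorphisms and repeated eigenvalues guarantees only one canonizable eigenvector, even at degree three. Consulting $k$ further eigenvectors raises the guarantee to about $k$. The high success rates seen in practice must therefore rest on other properties of the data.

Our examples are asymptotic, have large constants, and have orders that are powers of two. They make no prediction about small molecules or about graphs with informative node features. The bound for weighted graphs is tight, while the logarithmic gaps for cubic graphs remain open.

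## References

[1] J. Ma, Y. Wang, Y. Wang. Laplacian canonization: A minimalist approach to sign and basis invariant spectral embedding. NeurIPS, 2023. arXiv:2310.18716.

[2] G. Ma, Y. Wang, D. Lim, S. Jegelka, Y. Wang. A canonicalization perspective on invariant and equivariant learning. NeurIPS, 2024. arXiv:2405.18378.

[3] S. Hordan, M. Bechler-Speicher, G. Lifshitz, N. Dym. Spectral graph neural networks are incomplete on graphs with a simple spectrum. arXiv:2506.05530, 2025.

[4] S. Hordan, N. Dym, T. Seppelt. Weisfeiler–Leman is incomplete on simple spectrum graphs, so canonicalize them. arXiv:2605.23446, 2026.

[5] D. Lim, J. Robinson, L. Zhao, T. Smidt, S. Sra, H. Maron, S. Jegelka. Sign and basis invariant networks for spectral graph representation learning. ICLR, 2023.

[6] J. Flora, M. Black, W.-K. Wong, A. Nayyeri. Understanding truncated positional encodings for graph neural networks. arXiv:2606.13671, 2026.

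[7] N. Dym, H. Lawrence, J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. ICML, 2024.

[8] L. Babai, D. Yu. Grigoryev, D. M. Mount. Isomorphism of graphs with bounded eigenvalue multiplicity. STOC, 1982.

[9] J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. Combinatorica 12, 1992.

[10] Y. Gurevich, S. Shelah. On finite rigid structures. J. Symbolic Logic 61, 1996.

[11] J. Justesen. A class of constructive asymptotically good algebraic codes. IEEE Trans. Inform. Theory 18, 1972.

[12] Y. Bilu, N. Linial. Lifts, discrepancy and nearly optimal spectral gap. Combinatorica 26, 2006.

[13] I. N. Sanov. A property of a representation of a free group. Dokl. Akad. Nauk SSSR 57, 1947.

[14] H. Kesten. Symmetric random walks on groups. Trans. Amer. Math. Soc. 92, 1959.

[15] AIM Minimum Rank – Special Graphs Work Group. Zero forcing sets and the minimum rank of graphs. Linear Algebra Appl. 428, 2008.

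# Appendix

## A Related work

**Canonization of eigenvectors.** MAP [1] and its successor OAP [2] treat eigenspaces separately. The authors of [2] use uncanonizable eigenvectors to prove that SignNet [5] is not universal. The joint method of [3] canonizes, empirically, all eigenvectors of simple eigenvalues in ZINC. PRiSM [4], which builds on [8], is a complete canonical form for a matrix of eigenvectors under signs and permutations. Our results bound what such a matrix can determine when it has few columns. They do not assume continuity, and so differ from the obstructions in [7].

**Truncation.** An approximation bound for the lowest $k$ frequencies is given in [1], and [6] studies the expressive power of truncated encodings. Theorems 3 and 4 allow an arbitrary selection of frequencies.

**Hard instances.** The closest constructions are in [3, 4]. The former contains a 12-node eigenvector matrix with no nontrivial symmetry, made of three blocks of $\pm1$ characters. The latter encodes Cai–Fürer–Immerman graphs [9] by sums and differences of characters on adjacent fibers, and assigns distinct eigenvalues to obtain multigraphs. Our proof of Theorem 2 uses this device. Theorem 3 requires a different argument, since the eigenvalues of a cubic graph cannot be assigned. Rigid structures with many local symmetries go back to the multipedes of [10].

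**Tools.** The choice of $\gamma$ in Appendix B.3 is the Wozencraft ensemble argument (see [11]). Splitting the spectrum of a graph lift by characters is standard (see [12] for 2-lifts). Lemma 4 uses Sanov's matrices [13] and a spectral gap in the spirit of Kesten [14]. The propagation of zeros in Lemma 6 is zero forcing [15]. Theorem 5 combines two classical techniques, Galois conjugation of eigenvectors and counting integer polynomials with bounded roots. We prove the versions we need.

## B Proofs

We use the following fact twice.

**Fact.** A permutation $\pi$ of $\mathbb F_2^r$ with $\chi\circ\pi=\pm\chi$ for every character $\chi$ is a translation.

Indeed, $\chi(\pi(x)+x)$ is independent of $x$ for every $\chi$, and characters separate points.

### B.1 Proof of Lemma 1

Suppose $P\in\Gamma_S$ and $Pu_i=-u_i$. Applying $P$ to the tuple only changes signs. Invariance and equivariance therefore force the output $y$ to satisfy $Py=y$, which is impossible for $y=\pm u_i$.

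Otherwise, map the tuple $(\pm Pu_i,(\pm Pu_j)_{j\in S})$ to $Pu_i$. If $P$ and $P'$ represent the same tuple, then $P^{-1}P'\in\Gamma_{S\cup\{i\}}$. By hypothesis this element fixes $u_i$, so $Pu_i=P'u_i$. The map is thus well defined, and it has the three required properties. ∎

### B.2 Proof of Theorem 1

Let $m$ be the largest number of orbits of $\Gamma_S$ on the nodes, over all $S$ with $|S|\le k$. An eigenvector negated by an element of $\Gamma_S$ is orthogonal to all $\Gamma_S$-invariant vectors. The invariant vectors therefore lie in the span of the eigenvectors that are canonizable given $S$. Their dimension is the number of orbits, so some $S$ canonizes at least $m$ eigenvectors.

We claim that
$$k\le2m\log(8n/m).\tag{3}$$
This is clear if $m=n$. If $m<n$, then $\Gamma_S$ is nontrivial whenever $|S|\le k$. Since $\Gamma_{[n]}$ is trivial, we can start from $S=\varnothing$ and add $k$ indices one at a time, so that each step strictly shrinks $\Gamma_S$.

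Partition the nodes into *blocks* according to their rows in the matrix $(u_j)_{j\in S}$. The kernel of the sign homomorphism $\Gamma_S\to\{\pm1\}^S$ consists of all permutations that preserve each block. The group $\Gamma_S$ permutes the blocks, so each orbit is a union of blocks of equal size.

Let the image of the sign homomorphism have order $2^d$. Initially $d=0$. A step raises $d$ by at most one, because the new image projects into the old one with kernel of order at most two. A step that splits no block leaves the kernel unchanged, so it lowers $d$ by at least one. Hence at least $k/2$ steps split a block.

At most $m-1$ steps change the orbits. In each other splitting step, select a block $B$ that is split. All blocks in its orbit have size $|B|$ before the step and size at most $|B|/2$ after it. We count these steps in two groups.

*Steps with $|B|>n/m$.* Two selected blocks are either disjoint, or nested with sizes differing by a factor of at least two. Those with size in $(2^in/m,\,2^{i+1}n/m]$ are therefore disjoint, and number at most $m/2^i$. Summing over $i\ge0$ gives at most $2m$ steps.

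*Steps with $|B|\le n/m$.* Mark one node in each orbit of the final group. There are at most $m$ marked nodes, and every earlier orbit contains one. Each of these steps thus at least halves the block of a marked node, from a size of at most $n/m$. There are at most $m\log(n/m)$ such steps.

Altogether $k/2\le3m+m\log(n/m)$, which is (3).

Finally put $x=k/m$. Then (3) reads $x\le6+2\log(n/k)+2\log x$. Since $2\log x\le x/2+3$ for all $x>0$, we get
$$x\le18+4\log(n/k)\le18\log(2n/k).\qquad∎$$

### B.3 Proof of Theorem 2

Write $n=m2^r$, with $m\ge2$ a power of two and $r\ge10$. We first construct an asymmetric graph with simple spectrum such that
$$N_k\le m\quad\text{whenever}\quad k+1\le mr/20.\tag{4}$$

**The graph.** Fix a basis $B$ of the field $\mathbb F_{2^r}$ over $\mathbb F_2$. The *weight* of an element is its number of nonzero coordinates. Let $Z\supseteq B$ be the set of nonzero elements of weight at most $r/10$. The entropy bound for binomial sums gives $|Z|\le2^{0.47r}$, so $|Z|^2<2^r-1$. Choose $\gamma\ne0$ that is not a ratio of two elements of $Z$. Then $Z\cap\gamma Z=\varnothing$, and in particular $\gamma\ne1$.

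The node set is $\mathbb Z_m\times\mathbb F_{2^r}$. Let $v_{j,a}$ equal $(-1)^{\operatorname{Tr}(ax)}$ at the node $(j,x)$, and vanish outside cell $j$. Take the orthogonal basis consisting of

1. an orthogonal basis, containing $\mathbf 1$, of the vectors constant on cells;
2. the vectors $v_{j,b}\pm v_{j+1,\gamma b}$, for each *link* $(j,b)\in\mathbb Z_m\times B$;
3. the vectors $v_{j,a}$ with $a\notin\{0\}\cup B\cup\gamma B$.

Normalize the nonconstant members, and set $A=\mathbf 1\mathbf 1^\top+\sum_u\theta_uuu^\top$, where the sum is over these members and the $\theta_u\in(0,1)$ are distinct. This matrix has positive entries, constant row sums and simple spectrum.

Translating each cell $j$ by $g_j$ preserves the vectors of types 1 and 3 up to sign. It preserves the vectors of the link $(j,b)$ up to sign exactly when
$$\operatorname{Tr}\big(b(g_j+\gamma g_{j+1})\big)=0.\tag{5}$$

**Asymmetry.** Each cell is the support of a vector of type 3, so an automorphism preserves every cell. Restricting eigenvectors to cells shows that it maps each $v_{j,a}$ to $\pm v_{j,a}$. By the Fact it translates each cell. Equation (5) for all links gives $g_j=\gamma g_{j+1}$, hence $g_j=\gamma^mg_j$. The element $\gamma\ne1$ has odd order and $m$ is a power of two, so $\gamma^m\neq1$. Thus all $g_j$ vanish.

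**Proof of (4).** Suppose that $u_i$ has type 2 or 3 and is canonizable given $S$. Number the cells cyclically so that the restriction of $u_i$ to cell $0$ is a nonzero multiple of $v_{0,a}$, where $a\ne0$. Let $T$ be the set of links of the type 2 vectors indexed by $S\cup\{i\}$.

Every solution of the equations (5) indexed by $T$ gives an element of $\Gamma_{S\cup\{i\}}$. By Lemma 1, the linear form $\operatorname{Tr}(ag_0)$ vanishes on all these solutions. It is therefore a sum of some of the forms in (5) indexed by $T$:
$$\operatorname{Tr}(ag_0)=\sum_j\operatorname{Tr}\big(a_j(g_j+\gamma g_{j+1})\big),$$
where the weights of the $a_j$ sum to at most $|T|$.

Comparing coefficients gives $a_j=\gamma a_{j-1}$ for $1\le j<m$, and $a_0+\gamma a_{m-1}=a$. Hence all $a_j$ are nonzero, and at least one member of each pair $a_{2j},a_{2j+1}$ lies outside $Z$. It follows that $|S|+1\ge|T|>mr/20$. Only $m$ eigenvectors have type 1, so (4) holds.

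**Choice of $m$.** Take the least power of two $m\in[2,n/2^{10}]$ with $m\log(n/m)\ge20(k+1)$. If there is none, then $n<2^{12}k$, and the bound $N_k\le n$ suffices for any of the graphs above. If $m=2$, we are done by (4).

Otherwise, minimality gives $m\log(2n/m)<80k$. Since $\log(2n/m)\ge11$, we have $m<8k$, and so $\log(2n/k)\le\log(2n/m)+3\le2\log(2n/m)$. Thus $N_k\le m<160k/\log(2n/k)$. ∎

### B.4 Proof of Theorem 3

We first decompose the adjacency matrix of $G(M,c)$. We then prove that its spectrum can be made simple (Lemmas 3 to 6), and determine its actual and hidden symmetries (Lemmas 7 and 8).

#### Decomposition into sectors

Put $\chi_a(x)=(-1)^{a\cdot x}$ and expand
$$f(j,b,x)=\sum_{a\in F}\hat f(j,b,a)\chi_a(x).$$
We call $a$ the *frequency*. In these coordinates the adjacency matrix is a symmetric matrix $H$, whose entries are zero except as follows.

| Origin | Position | Entry |
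|---|---|---|
| non-junction gap | $(j,b,a),\ (j+1,b,a)$ | $1$ |
| ordinary junction | $(j,b,a),\ (j+1,b,a)$ | $1+\chi_a(s_{j,b})\in\{0,2\}$ |
| twist | $(W,b,M^\top a),\ (1,b',a)$ | $\chi_a(c)$ |
| rung column | $(j,0,a),\ (j,1,a)$ | $1$ |
| other non-end column | diagonal at $(j,b,a)$ | $\chi_a(t_{j,b})$ |

Say that an ordinary junction *cuts* a frequency $a\ne0$ if its entries for $a$ vanish on both rails. Choose $i$ with $a\cdot e_i=1$. Then $\chi_a=-1$ on both members of one of the two pairs in (2) with index $i$. So any $2r$ consecutive ordinary junctions include a cut of $a$.

The cuts divide $\{1,\dots,W\}\times\{0,1\}\times\{a\}$ into *pieces*, each occupying an interval of columns. The first and last pieces have at most $2r\ell$ columns each. The other pieces, which we call *middle* pieces, have at most $(2r+1)\ell$ columns, allowing for the missing junction at $W/2$.

A *local sector* is either a middle piece, or the union of the first piece of $a$ with the last piece of $M^\top a$. We use the same name for the space of functions that it spans.

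Frequency zero splits into an *even sector*, with equal values on the two rails, and an *odd sector*, with opposite values. Put $w_j=2$ if gap $j$ is a junction and $w_j=1$ otherwise. The table and the inequality $K\ge10r$ give the following.

**Lemma 2.** *The sectors are mutually orthogonal invariant subspaces with sum $\mathbb R^n$. They depend neither on $c$ nor on the random choices.*

1. *A local sector occupies at most $4r\ell$ columns and has exactly one frequency in each of them.*
2. *The even sector consists of the functions constant on columns, and on it*
$$(Af)_j=3f_j+w_j(f_{j+1}-f_j)-w_{j-1}(f_j-f_{j-1}),\qquad j\in\mathbb Z_W.$$
3. *On the odd sector, $A$ acts as a tridiagonal matrix with off-diagonal entries $w_1,\dots,w_{W-1}$. Its diagonal is $0$ at end columns, $-1$ at rung columns and $+1$ elsewhere.*
4. *Replacing $c$ by $c'$ conjugates $H$ by the diagonal sign matrix that multiplies the first piece of each $a\neq0$ by $\chi_a(c+c')$.*

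#### Simplicity of the spectrum

The even sector has no randomness. Its eigenvalues are separated by the missing junction.

**Lemma 3.** *The even sector has simple spectrum.*

*Proof.* Let $\lambda$ be one of its eigenvalues. It is an algebraic integer. Put
$$V=\begin{pmatrix}1&0\\ \lambda-3&1\end{pmatrix},\qquad E(y)=\begin{pmatrix}1&y\\0&1\end{pmatrix},\qquad J_j=w_j(f_{j+1}-f_j).$$
The eigenvalue equation becomes $(f_{j+1},J_j)^\top=E(1/w_j)V(f_j,J_{j-1})^\top$. Multiplying once around the ring, from $j=W/2+1$, gives the matrix
$$E(\tfrac12)\Phi^K,\qquad\text{where }\Phi=E(\tfrac12)V\big(E(1)V\big)^{\ell-1}.$$
The extra factor appears because the last gap has $w_{W/2}=1$ and $E(1)=E(\frac12)^2$.

Eigenvectors correspond to fixed vectors of this product. If $\lambda$ is repeated, the product is the identity, so $\Phi^K=E(-\frac12)$. Then $\Phi$ commutes with $E(-\frac12)$ and has determinant one, which forces $\Phi=\pm E(y)$. As $K$ is even, $y=-1/(2K)$. But the entries of $2\Phi$ are algebraic integers, and $1/K$ is not one. ∎

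For the other sectors we need an estimate that is uniform in $\lambda$. Put
$$T(y)=\begin{pmatrix}y&-1\\1&0\end{pmatrix},\qquad\rho=(1-144^{-2})^{1/2}<1.$$

**Lemma 4.** *Let $\sigma_1,\dots,\sigma_h$ be independent signs, each taking both values with probability at least $1/3$. For every $\lambda\in\mathbb R$ and all points $z,z'$ of the real projective line,*
$$\Pr\big[T(\lambda-\sigma_h)\cdots T(\lambda-\sigma_1)z=z'\big]\le\rho^{\lfloor h/2\rfloor}.$$

*Proof.* Write $T_\pm=T(\lambda\mp1)$. For every $\lambda$,
$$\alpha:=T_-T_+^{-1}=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad\beta:=T_+^{-1}T_-=\begin{pmatrix}1&0\\-2&1\end{pmatrix}.$$
Invertible matrices permute the projective line $X$. They therefore act isometrically on the real space $\ell^2(X)$, taken with counting measure.

We claim that every unit vector $g\in\ell^2(X)$ satisfies
$$\delta:=\max\{\|\alpha g-g\|,\ \|\beta g-g\|\}\ge1/16.$$
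Let $\mu$ be the probability measure with masses $g^2$. By Cauchy–Schwarz, applying $\alpha^{\pm1}$ or $\beta^{\pm1}$ to a set changes its measure by at most $2\delta$. Let $X_1=\{[x:y]:|x|\le|y|\}$ and $X_2=\{[x:y]:|y|\le|x|\}$. The sets $X_1,\alpha^2X_1,\alpha^{-2}X_1$ are disjoint, so $3\mu(X_1)\le1+8\delta$. The same argument with $\beta$ gives $3\mu(X_2)\le1+8\delta$. Since $X_1\cup X_2=X$, we get $3\le2+16\delta$, as claimed.

Let $R_i$ be the expectation of $T_{\sigma_i}$ as an operator on $\ell^2(X)$. For a unit vector $f$, the vector $R_{i+1}R_if$ is a convex combination of the four unit vectors $T_\pm T_\pm f$, with coefficients at least $1/9$. With $g=T_+f$,
$$\|T_+T_-f-T_+T_+f\|=\|\alpha g-g\|,\qquad\|T_-T_+f-T_+T_+f\|=\|\beta g-g\|.$$
So two of the four vectors are at distance at least $1/16$. A convex combination of unit vectors satisfies
$$\Big\|\sum_sp_sv_s\Big\|^2=1-\sum_{s<t}p_sp_t\|v_s-v_t\|^2.$$
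Hence $\|R_{i+1}R_i\|\le\rho$. The probability in the lemma equals $\langle\mathbf 1_{z'},R_h\cdots R_1\mathbf 1_z\rangle$. Group the factors in pairs, using $\|R_i\|\le1$ for any unpaired factor. ∎

**Lemma 5.** *Let $Y$ be a real symmetric matrix of order at most $n$, with distinct indices $q_1,\dots,q_{p+1}$. Suppose that $Y_{q_iq_{i+1}}=1$ for $1\le i\le p$, and that these entries and their transposes are the only nonzero off-diagonal entries in rows $q_1,\dots,q_p$. Suppose that the diagonal entries at $q_{p-h+1},\dots,q_p$ are random signs as in Lemma 4, and all other entries are fixed. Then, with probability at least $1-n\rho^{\lfloor h/2\rfloor}$, every eigenvector of a repeated eigenvalue of $Y$ vanishes at $q_1$.*

*Proof.* Delete the indices $q_1,\dots,q_p$ to obtain a fixed matrix $Y'$, and put $v=q_{p+1}$. A repeated eigenvalue $\lambda$ has a nonzero eigenvector vanishing at $q_1$. This vector vanishes successively at $q_2,\dots,q_{p+1}$, and restricts to an eigenvector of $Y'$. Thus $\lambda$ is one of at most $n$ fixed numbers.

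Fix one of them. Let $\Lambda\subseteq\mathbb R^2$ be the subspace of pairs $(y_v,\tau)$ arising from solutions of
$$(Y'-\lambda I)y+\tau\mathbf 1_v=0.$$
For two solutions $(y,\tau)$ and $(y',\tau')$, the symmetry of $Y'$ gives $\tau y'_v=\tau'y_v$. Hence $\dim\Lambda\le1$, and $\Lambda$ is not random.

If $Yf=\lambda f$ and $f_{q_1}=1$, then the nonzero vector
$$(f_v,f_{q_p})^\top=T(\lambda-Y_{q_pq_p})\cdots T(\lambda-Y_{q_1q_1})(1,0)^\top$$
lies in $\Lambda$. By Lemma 4 this has probability at most $\rho^{\lfloor h/2\rfloor}$. Take the union over $\lambda$. ∎

Call the random choices in Step 2 *good* if $G(M,c)$ has simple spectrum for every $c$, and there is a rung column between any two consecutive junctions. A 3-regular graph with simple spectrum is connected.

**Lemma 6.** *There is an absolute constant $C_0\ge8$ such that, if $\ell\ge C_0\log n$, good choices exist for every $M\in GL(F)$.*

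*Proof.* By Lemma 2(4) we may take $c=0$. For $a\neq0$, call $(j,b,a)$ a *loose end* if column $j$ is next to an ordinary junction whose entry for $a$ on rail $b$ is zero.

*Local sectors.* Fix a loose end $q_1$ of a local sector $\Sigma$, and any sector $\Sigma'$, possibly equal to $\Sigma$. Let $Y$ be the matrix of $A$ on $\Sigma+\Sigma'$. Follow the rail away from the junction to get $q_1,\dots,q_{\ell/4+1}$. The indices $q_2,\dots,q_{\ell/4}$ lie in columns that are neither central nor end columns, so their diagonal entries are $\chi_a(t_{j,b})$.

Condition on all random choices except these $h=\ell/4-1$ vectors $t_{j,b}$. By Lemma 2(1), each of them affects just one entry of $\Sigma$. If $\Sigma'\ne\Sigma$, it affects at most one entry of $\Sigma'$, of the form $\chi_{a'}(t_{j,b})$ with $a'\notin\{0,a\}$. Condition on those entries too.

The frequencies $a$ and $a'$ are linearly independent. Each value of $(\chi_a(t),\chi_{a'}(t))$ is therefore taken by $2^{r-2}$ nonzero vectors $t$, except $(1,1)$, which is taken by $2^{r-2}-1$. Since $r\ge3$, each remaining sign takes both values with conditional probability at least $1/3$. The same holds where there is no $a'$. The signs remain independent, and all other entries of $Y$ are now fixed. Lemma 5 applies with $p=\ell/4$.

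*The odd sector.* We also apply Lemma 5 to the sum of the odd and even sectors. Here $q_i$ is column $i$ of the odd sector, $p=3\ell/4$ and $h=\ell/2$. The random signs are the rung choices in the first $\ell$ columns, and we condition on all other choices. The even sector does not depend on these signs.

There are at most $n^2+1$ applications in all. The probability that one fails, or that some stretch between consecutive junctions has no rung, is at most
$$2n^3\rho^{\ell/8-1}+n2^{-\ell/2}.$$
For large $C_0$ this is less than one. Fix an outcome with no failure.

Suppose that $\lambda$ is a repeated eigenvalue of $A$. Its eigenspace has a basis of vectors that each lie in one sector. Suppose one of them, $f$, lies in a local sector $\Sigma$, and let $\Sigma'$ contain another. Then $\lambda$ is repeated on $\Sigma+\Sigma'$, so $\hat f$ vanishes at every loose end of $\Sigma$.

Each piece of $\Sigma$ has a cut at one end at least. Sweep through the piece column by column from that end. Both indices in the first column are loose ends. Suppose $\hat f$ vanishes on all columns swept so far, and consider the next index on either rail. If the entry leading to it is zero, it is a loose end. Otherwise the eigenvalue equation at the preceding index forces $\hat f$ to vanish there. No equation in the sweep involves the twist, which can only touch the final column. Hence $f=0$, a contradiction.

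So $\lambda$ is repeated on the sum of the odd and even sectors. By Lemma 3 it has an eigenvector in the odd sector. This vector vanishes in column 1, and hence everywhere by Lemma 2(3). This is again a contradiction. ∎

#### Symmetries

From now on fix good choices. Every eigenvector then lies in a single sector.

**Lemma 7.** *Any isomorphism from $G(M,c)$ to $G(M,c')$ has the form $(j,b,x)\mapsto(j,b,x+g)$, where $(M+I)g=c+c'$.*

*Proof.* Let $\pi$ be an isomorphism. The two graphs have the same eigenvalues in each sector, and their spectra are simple. Therefore $\pi$ maps each sector to itself. The even sector consists of the functions constant on columns, and its sum with the odd sector consists of the functions constant on cells. So $\pi$ permutes the columns and permutes the cells.

The induced map on columns is an automorphism of the cycle with edge weights $w_j$. It preserves the unique longest run of gaps of weight one, which is centered at $W/2$. It is thus the identity or the reflection $j\mapsto W+1-j$. The first $4r$ ordinary junctions include two cuts of any nonzero frequency, and $4r\ell<W/2$. So some local sector lies within columns $1,\dots,W/2$. This excludes the reflection.

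Fix a column $j$ and a frequency $a\ne0$. The two copies of $\chi_a$ on the cells of column $j$ span the intersection of a sector with the functions supported on that column. Hence $\pi$ maps each copy to one of the two copies, up to sign. By the Fact, $\pi$ maps cells to cells by translations.

Edges across gaps $1,\dots,W-1$ stay on one rail. So $\pi$ exchanges the rails in every column or in none. At an ordinary junction $j$, two distinct nodes of cell $(j,b)$ have the same neighbors in column $j+1$ exactly when they differ by $s_{j,b}$. Translations preserve differences, and $s_{j,0}\ne s_{j,1}$. Hence the rails are not exchanged.

Between two consecutive junctions, the edges along each rail force all its cells to have the same translation. A rung column forces the two rails to agree. If $g$ and $g'$ are the translations on the two sides of an ordinary junction $j$, then
$$g+g'\in\{0,s_{j,0}\}\cap\{0,s_{j,1}\}=\{0\}.$$
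So all cells are translated by the same $g$. The twist edges now give $Mx+c+g=M(x+g)+c'$, which is the stated equation. ∎

**Lemma 8.** *Every nonconstant eigenvector of $G(M,c)$ is a permutation of its own negative.*

*Proof.* We show that every value occurs as often as its negative. In a local sector this holds cell by cell, because the restriction to a cell is a multiple of a nontrivial character. In the odd sector it follows by exchanging the rails.

Let $f$ be an eigenvector in the even sector, viewed as a function of the column. The reflection $j\mapsto W+1-j$ preserves the weights $w_j$, so by Lemma 3 it maps $f$ to $\pm f$. If the sign is negative, we are done. Otherwise $f_W=f_1$ and $f_{W/2+1}=f_{W/2}$. The restriction of $f$ to $1,\dots,W/2$ is then an eigenvector of the unnormalized Laplacian of the path with weights $w_1,\dots,w_{W/2-1}$.

For every power of two $W'\le W/2$, the weights $w_1,\dots,w_{W'-1}$ form a palindrome. Indeed, in this range $w_j=2$ iff $\ell\mid j$, and $\ell$ is a power of two. The Laplacian of a path has simple spectrum, since an eigenvector is determined by its first entry. So each of its eigenvectors is either negated or fixed by reversal. In the second case it restricts to an eigenvector on the first half of the path.

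Continue halving. If we reach a single column, $f$ is constant. Otherwise some restriction is negated by reversal, and the multiset of values of $f$ is a union of copies of the multiset of values of that restriction. ∎

*Proof of Theorem 3.* Put $C=40C_0$. Let $\ell$ be the least power of two with $\ell\ge C_0\log n$, and let $K=n/(2^{r+1}\ell)$. By (1), $K$ is a power of two with $K\ge10r(k+1)$.

Identify $F$ with $\mathbb F_{2^r}$, and let $M$ be multiplication by an element other than $0$ and $1$. Then $M$ and $M+I$ are invertible. Let $G=G(M,0)$, with good choices from Lemma 6. It is asymmetric by Lemma 7, and $N_0(G)=1$ by Lemmas 1 and 8.

Let $u_i$ lie in a local sector, and let $|S|\le k$. The local sectors containing eigenvectors indexed by $S\cup\{i\}$ occupy at most $4r\ell(k+1)<W$ columns. Choose a column $z$ that none of them occupies. For $g\in F$, let $P_g$ translate all cells in columns $1,\dots,z$ by $Mg$, and all other cells by $g$.

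The permutation $P_g$ fixes every vector in the even and odd sectors. Consider a local sector that avoids column $z$.

- If it is a middle piece of frequency $a$, it lies on one side of $z$. Then $P_g$ acts on it as the scalar $\chi_a(Mg)$ or $\chi_a(g)$, according to the side.
- Otherwise it consists of the first piece of $a$, which lies before $z$, and the last piece of $M^\top a$, which lies after $z$. The two pieces are multiplied by $\chi_a(Mg)$ and $\chi_{M^\top a}(g)$, and these are equal.

Thus $P_g\in\Gamma_{S\cup\{i\}}$ for every $g$. Since $M$ is invertible, the sign by which $P_g$ multiplies $u_i$ is a nontrivial character of $g$. Some $P_g$ therefore negates $u_i$, and $u_i$ is not canonizable given $S$.

Only the even and odd sectors can contribute to $N_k(G)$. Their total dimension is $2W=n/2^r$. ∎

### B.5 Proof of Corollary 1

For the first claim, suppose (1) holds with $r=3$, and take the largest $r$ for which it holds. Its failure at $r+1$ gives
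$$n/2^r<2C(k+1)(r+1)\log n=O(k\log^2n).$$
If (1) fails for $r=3$, then $n=O(k\log n)$. In that case the graph given by Theorem 3 with $r=3$ and no companions suffices, because $N_k\le n$.

For the second claim, take $r=\max\{3,\lceil\log(1/\varepsilon)\rceil\}$ and the largest $k$ allowed by (1). The quantity $N_k$ is nondecreasing in $k$. ∎

### B.6 Proof of Theorem 4

Choose $\ell$ and $K$ as in the proof of Theorem 3, and fix good choices for $M=I$. By Lemma 7, the graphs $G(I,c)$ with $c\in F$ are pairwise non-isomorphic. By Lemma 2(4) they have the same simple spectrum. Moreover, the eigenvectors of $G(I,c')$ arise from those of $G(I,c)$ by multiplying the first piece of each frequency $a\neq0$ by $\chi_a(c+c')$.

Given $S$ with $|S|\le k$, choose a column $z$ avoided by all local sectors that contain an eigenvector indexed by $S$. Translate columns $1,\dots,z$ by $c+c'$, and fix all other nodes. On each of those sectors that passes through the twist, this performs exactly the multiplication just described. On each of those that is a middle piece, it acts as a single sign. On frequency zero it acts trivially. So this one permutation carries each selected eigenvector of $G(I,c)$ to the corresponding eigenvector of $G(I,c')$, up to sign. ∎

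### B.7 Proof of Theorem 5

The rational matrix $R=D^{-1}(I+A)$ has distinct eigenvalues $\theta_j=1-\lambda_j\in[-1,1]$, with eigenvectors $v_j=D^{-1/2}u_j$. With $Q=(\Delta+1)!$, the matrix $QR$ has integer entries. Let $S$ contain the index of one root of each irreducible factor of its characteristic polynomial. Since $\theta_1=1$ is rational, $1\in S$.

**The size of $S$.** A monic integer polynomial of degree $d$ with all roots in $[-Q,Q]$ has coefficients of absolute value at most $(2Q)^d$. So there are at most $(6Q)^{d^2}$ such polynomials. Put
$$d_0=\Big\lfloor\sqrt{\log n/(2\log(6Q))}\Big\rfloor.$$
The factors are distinct, so at most $d_0\sqrt n$ of them have degree at most $d_0$. At most $n/(d_0+1)$ have larger degree. Hence $|S|=O_\Delta(n/\sqrt{\log n})$.

**The eigenpairs in $S$ determine $G$.** Let $G'$ be a connected unweighted graph on the same nodes with these eigenpairs, and define $D'$ and $R'$ accordingly. The eigenpair $(0,u_1)$ shows that $D'$ is a scalar multiple of $D$. Therefore $R'v_j=\theta_jv_j$ for $j\in S$.

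Scale $v_j$ to have entries in $\mathbb Q(\theta_j)$. For each embedding $\sigma$ of this field into $\mathbb C$, the vector $\sigma(v_j)$ is an eigenvector of both rational matrices $R$ and $R'$, with eigenvalue $\sigma(\theta_j)$. As $j\in S$ and $\sigma$ vary, all $n$ eigenvalues of $R$ occur. So $R$ and $R'$ agree on a basis, and $G'=G$.

Finally, if $P\in\Gamma_S$, the graph with adjacency matrix $PAP^\top$ has the eigenpairs indexed by $S$. It therefore equals $G$, and $\Gamma_S=\operatorname{Aut}(G)$. The last assertion follows from Lemma 1. ∎
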